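\documentclass{article}

\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\de}{\mathrm{\,d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\preceq_{\rm st}}

\title{A short proof of the Kendall bound for Chatterjee's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Rockel's theorem that Chatterjee's rank correlation \(\xi\) and Kendall's \(\tau\) satisfy the sharp bounds \(\xi\leq\tau\) for stochastically increasing copulas and \(\xi\leq-\tau\) for stochastically decreasing ones.
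Two independent observations are discordant with probability \((1-\tau)/2\).
Resampling one of the two responses splits this event into three parts, and stochastic increasingness implies that each part has probability at most \((1-\xi)/6\).
The argument applies directly to arbitrary conditional laws and needs no optimization, smoothing, or approximation.
\end{abstract}

\section{Introduction}

Rank correlations summarize the dependence of two continuously distributed random variables by a number that depends only on their copula \(C\).
Kendall's \(\tau\) and Spearman's \(\rho\) record how far the variables move together.
Chatterjee's \(\xi\), see \cite{chatterjee,dette}, records how close the second variable is to a function of the first.

Although they measure different things, the three coefficients are ordered when \(C\) is stochastically increasing (SI).
For such copulas, \(\tau(C)\leq\rho(C)\) is due to Cap\'era\`a and Genest \cite{caperaa}, and \(\xi(C)\leq\rho(C)\) to Ansari and Rockel \cite{ansari-exact}.
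The remaining comparison was conjectured in \cite{ansari-families}.
Rockel \cite[Thm.~1.1]{rockel} proved it, together with its counterpart for stochastically decreasing (SD) copulas.

\begin{theorem}[Rockel's Kendall bound]
\label{thm:main}
Every SI bivariate copula \(C\) satisfies
\[
    \xi(C)\leq\tau(C),
\]
and every SD bivariate copula \(C\) satisfies \(\xi(C)\leq-\tau(C)\).
Both bounds are sharp: each is attained at every value of \(\xi\) in \([0,1]\).
\end{theorem}

The proof in \cite{rockel}, the only earlier one we know of, has three stages.
An integral inequality for monotone functions is obtained by discretizing and maximizing a convex function over a polytope.
A quantile transformation and integration by parts convert it into a bound on the order-violation probability \(\Prob(X>Z)\) for two stochastically ordered, sufficiently regular laws, and this bound is integrated over pairs of conditional laws of \(C\).
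The regularity assumption is then removed by smoothing with Gaussian copulas and invoking continuity theorems for \(\xi\) and \(\tau\).

We keep Rockel's plan of comparing two conditional laws at a time, and we use his examples for sharpness.
Our contribution is the way \(\Prob(X>Z)\) is bounded.
When \(X>Z\), an independent copy of \(X\) lies below, between, or above these two values.
One symmetry and one use of the stochastic order bound each of the three cases by a probability that averages to \((1-\xi(C))/6\).
This replaces the integral inequality and the quantile transformation.
Since atoms do no harm, the third stage is not needed at all.

Expressing \(\xi\) through a conditionally independent copy of the response is a known device, see \cite{azadkia,fuchs} and \cite[Thm.~1.1]{limbach}.
Orderings of three observations from two laws are also classical.
Their probabilities determine the variance of the Mann--Whitney statistic, which Birnbaum and Klose \cite{birnbaum} bounded in terms of \(\Prob(X>Z)\) for continuous, stochastically ordered laws.
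No result from these papers or from \cite{rockel} is assumed below.

Section~\ref{sec:preliminaries} gives the definitions and writes \(\tau\) and \(\xi\) as probabilities.
Section~\ref{sec:three-point} proves the bound on \(\Prob(X>Z)\), and Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}.

\section{Preliminaries}
\label{sec:preliminaries}

For real random variables, or for their laws, \(X\st Z\) means that \(\Prob(X\leq x)\geq\Prob(Z\leq x)\) for all \(x\in\R\).
Taking left limits and complements gives
\begin{equation}
\label{eq:tails}
    \Prob(X\geq x)\leq\Prob(Z\geq x),\qquad x\in\R,
\end{equation}
which also says that \(-Z\st-X\).

A bivariate copula \(C\) is the distribution function of a pair \((U,V)\) whose components are uniform on \([0,1]\).
Let \((H_t)_{t\in[0,1]}\) be a Markov kernel of \(C\), that is, a regular conditional law of \(V\) given \(U=t\), and put \(h_v(t):=H_t([0,v])\).
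The copula is \emph{SI} if the kernel can be chosen so that \(H_t\st H_s\) whenever \(t<s\), and \emph{SD} if it can be chosen so that \(H_s\st H_t\) whenever \(t<s\).
By right-continuity in \(v\), it is equivalent to ask that \(h_v\) be non-increasing, respectively non-decreasing, for each \(v\in(0,1)\).
For SI and SD copulas we always work with such a kernel.

Both coefficients can be read off one experiment.
Draw \(U_1,U_2\) independently and uniformly from \([0,1]\).
Given \((U_1,U_2)\), draw four independent responses
\[
    V_1,V_1'\sim H_{U_1},
    \qquad
    V_2,V_2'\sim H_{U_2}.
\]
The triples \((U_1,V_1,V_1')\) and \((U_2,V_2,V_2')\) are independent and identically distributed, and both \((U_i,V_i)\) and \((U_i,V_i')\) have distribution function \(C\).
Two entries from different triples are independent and uniform, so almost surely there are \emph{no ties between the triples}.
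The ties \(V_i=V_i'\) may have positive probability.

Kendall's tau is the probability that \((U_2-U_1)(V_2-V_1)\) is positive minus the probability that it is negative.
These two probabilities add up to one, so
\begin{equation}
\label{eq:tau}
    \Prob\bigl(\varepsilon(U_2-U_1)(V_2-V_1)<0\bigr)
    =\frac{1-\varepsilon\tau(C)}{2},
    \qquad \varepsilon\in\{1,-1\}.
\end{equation}
Chatterjee's rank correlation is
\[
    \xi(C):=6\int_0^1\!\!\int_0^1 h_v(t)^2\de t\de v-2,
\]
where \(h_v(t)\) agrees almost everywhere with \(\partial_1C(t,v)\).
Conditioning on \((U_1,V_2)=(t,v)\) and using \(\int_0^1h_v(t)\de t=v\), we obtain
\begin{equation}
\label{eq:xi}
    \Prob(V_1'<V_2<V_1)
    =\Prob(V_1'\leq V_2<V_1)
    =\int_0^1\!\!\int_0^1 h_v(t)\bigl(1-h_v(t)\bigr)\de t\de v
    =\frac{1-\xi(C)}{6}.
\end{equation}

\section{A three-point bound under stochastic order}
\label{sec:three-point}

In view of \eqref{eq:tau} and \eqref{eq:xi}, we have to compare an event involving two responses with events involving three.
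The next lemma does this for arbitrary laws on the real line.

\begin{lemma}[Three-point bound]
\label{lem:three-point}
Let \(X,X',Z,Z'\) be independent real random variables such that \(X'\) has the same law as \(X\) and \(X'\st Z'\).
Then
\begin{equation}
\label{eq:three-point}
    \Prob(Z<X)\leq\Prob(X'\leq Z<X)+2\,\Prob(Z<X\leq Z').
\end{equation}
\end{lemma}

\begin{proof}
Split the event \(\{Z<X\}\) according to the position of \(X'\):
\begin{equation}
\label{eq:split}
    \Prob(Z<X)=\Prob(X'\leq Z<X)+\Prob(Z<X'<X)+\Prob(Z<X\leq X').
\end{equation}
Interchanging \(X\) and \(X'\) shows that the second term equals \(\Prob(Z<X<X')\), so it is at most the third.
The third term is at most \(\Prob(Z<X\leq Z')\): condition on \((X,Z)\) and use \(\Prob(X'\geq x)\leq\Prob(Z'\geq x)\) from \eqref{eq:tails}.
\end{proof}

\section{From the three-point bound to the Kendall bound}
\label{sec:proof}

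We begin with the copulas that attain equality.
They are the ordinal sums of \cite[Prop.~4.3]{rockel}, except that the intervals need not fill \([0,1]\).

\begin{proposition}[Equality for ordinal sums]
\label{prop:ordinal}
Let \((I_j)\) be an at most countable, possibly empty, family of disjoint open subintervals of \([0,1]\) with lengths \(p_j>0\).
Let \(H_t\) be the uniform law on \(I_j\) if \(t\in I_j\), and the point mass at \(t\) if \(t\) lies in no \(I_j\).
Then \((H_t)\) is the kernel of an SI copula \(C\) with
\[
    \xi(C)=\tau(C)=1-\sum_j p_j^2 .
\]
\end{proposition}

\begin{proof}
The mixture \(\int_0^1H_t\de t\) is uniform, so the kernel defines a copula.
For \(t<s\), either both points lie in one \(I_j\) and \(H_t=H_s\), or a draw from \(H_t\) is almost surely smaller than a draw from \(H_s\).
Hence \(C\) is SI.
Up to null sets, the events \(\{(U_2-U_1)(V_2-V_1)<0\}\) and \(\{V_1'<V_2<V_1\}\) both require \(U_1\) and \(U_2\) to lie in a common \(I_j\), which happens with probability \(\sum_jp_j^2\).
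Given such \(U_1,U_2\), the responses are independent and uniform on that interval, so the two events have conditional probabilities \(1/2\) and \(1/6\).
Now apply \eqref{eq:tau} and \eqref{eq:xi}.
\end{proof}

For the inequalities, we multiply the responses by a sign that makes those of the first triple stochastically smaller.
This treats SI and SD copulas at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(\varepsilon=1\) in the SI case and \(\varepsilon=-1\) in the SD case, and put
\[
    S:=\varepsilon\operatorname{sgn}(U_2-U_1),
    \qquad
    (X,X',Z,Z'):=(SV_1,\,SV_1',\,SV_2,\,SV_2').
\]
If \(S=1\), then \(H_{U_1}\st H_{U_2}\), and if \(S=-1\), then \(H_{U_2}\st H_{U_1}\).
As negation reverses the stochastic order, Lemma~\ref{lem:three-point} applies conditionally on \((U_1,U_2)\) in both cases.
Taking expectations, and recalling that there are no ties between the triples, we get
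\begin{equation}
\label{eq:averaged}
    \Prob(Z<X)\leq\Prob(X'<Z<X)+2\,\Prob(Z<X<Z').
\end{equation}

By \eqref{eq:tau}, the left-hand side is \((1-\varepsilon\tau(C))/2\).
The event \(\{X'<Z<X\}\) reads \(V_1'<V_2<V_1\) if \(S=1\), and \(V_1<V_2<V_1'\) if \(S=-1\).
Given \((U_1,U_2)\), these two orderings are equally likely, because \(V_1\) and \(V_1'\) can be interchanged.
Thus \(\Prob(X'<Z<X)=(1-\xi(C))/6\) by \eqref{eq:xi}.
The same argument with the roles of the triples exchanged gives \(\Prob(Z<X<Z')=(1-\xi(C))/6\).
So \eqref{eq:averaged} states that
\[
    \frac{1-\varepsilon\tau(C)}{2}\leq 3\cdot\frac{1-\xi(C)}{6},
    \qquad\text{that is,}\qquad
    \xi(C)\leq\varepsilon\tau(C).
\]

Proposition~\ref{prop:ordinal}, with at most one interval, provides SI copulas for which \(\xi=\tau\) takes any given value in \([0,1]\).
Replacing \(H_t\) by \(H_{1-t}\), that is, \(U\) by \(1-U\), makes them SD, preserves \(\xi\) by \eqref{eq:xi}, and changes the sign of \(\tau\) by \eqref{eq:tau}.
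This proves that both bounds are sharp.
\end{proof}

We end with a remark and an example, neither of which is needed for the theorem.
The remark compares Lemma~\ref{lem:three-point} with the two-sample inequality of \cite{rockel}, and the example shows what atoms do to the splitting \eqref{eq:split}.

\begin{remark}[Rockel's order-violation bound]
Let \(F\geq G\) be arbitrary distribution functions, let \(X,X'\sim F\) and \(Z,Z'\sim G\) be independent, and put
\begin{align*}
    a&:=\Prob(X'\leq Z<X)=\int F(y)\bigl(1-F(y)\bigr)\de G(y),\\
    b&:=\Prob(Z<X\leq Z')=\int G(y-)\bigl(1-G(y-)\bigr)\de F(y).
\end{align*}
Lemma~\ref{lem:three-point} gives \(\Prob(X>Z)\leq a+2b\).
Applied to \((-Z,-Z',-X,-X')\), it gives \(\Prob(X>Z)\leq b+2a\).
Therefore
\[
    \Prob(X>Z)\leq a+b+\min\{a,b\}\leq\tfrac32(a+b).
\]
The bound by \(\frac32(a+b)\) is \cite[Thm.~3.1]{rockel}, where it is proved for continuous \(F\) and \(G\) on \([0,1]\) with \(F\) strictly increasing.
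\end{remark}

\begin{example}[Conditional laws with atoms]
Let \(V=(U+B)/2\), where \(B\in\{0,1\}\) is a fair coin independent of \(U\).
This gives the SI copula called \(R_0\) in \cite{orenday}.
In the notation of the proof of Theorem~\ref{thm:main}, given \((U_1,U_2)\), the variables \(X\) and \(Z\) are uniform on two-point sets \(\{x_1,x_2\}\) and \(\{z_1,z_2\}\), with \(x_1<z_1<x_2<z_2\) almost surely.
The three terms in \eqref{eq:split} are therefore \(1/8\), \(0\), and \(1/8\), so that \(\xi(C)=1/4\) and \(\tau(C)=1/2\).
The first and third terms both equal \((1-\xi(C))/6\).
The whole gap between the two coefficients thus comes from the tie \(X=X'\), which makes the second term smaller than the third.
\end{example}

\end{document}
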